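\documentclass[11pt]{article}
\usepackage[a4paper,margin=1in]{geometry}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{definition}[theorem]{Definition}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}

\DeclareMathOperator{\NE}{NE}
\newcommand{\HH}{\mathcal{H}}
\newcommand{\ZZ}{\mathcal{Z}}
\newcommand{\PP}{\mathcal{P}}
\newcommand{\NN}{\mathcal{N}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\TV}{d_{\mathrm{TV}}}

\title{Fej\'er Monotonicity Precludes Strong Convergence\\ in Continuous Zero-Sum Games}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Anagnostides and Penna solve zero-sum games with value zero and an interior equilibrium by running Optimistic Gradient Descent/Ascent (OGDA) without constraints and projecting only occasionally. With a continuum of actions, the unconstrained phase still converges in norm. We ask how long the projections must be postponed for the whole algorithm to do the same, and we show that no schedule is slow enough.

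The obstruction is general. Take \emph{any} convergent learning rule that never moves away from an equilibrium, as measured by a quadratic potential, and whose iterates depend continuously on the payoffs. Projected OGDA, Extra-Gradient, the proximal point method and Douglas--Rachford splitting all qualify. We construct a game on $[0,1]$, with analytic payoffs and a unique, uniform equilibrium, in which every iterate of the rule and every time average is at total variation distance at least $1-\delta$ from equilibrium. In finite games, the same mechanism sends any such rule to an equilibrium almost twice as far away as the nearest one. On the positive side, all these rules converge in total variation when the payoff has finite rank. Moreover, a non-monotone variant of the algorithm, which uses a negative learning rate, always converges in norm to the nearest equilibrium.
\end{abstract}

\section{Introduction}

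A recurring goal in the theory of learning in games is to have the strategies themselves settle at a solution of
\[
\min_{x\in\Delta}\max_{y\in\Delta}\ \ip{x}{Ay},
\]
where $\Delta$ is the set of mixed strategies. Optimism achieves this in unconstrained bilinear games \cite{DISZ} and in matrix games \cite{WLZL}. When the players have a continuum of actions, however, there are two different ways to settle. \emph{Weak} convergence says that the expectation of each fixed test function converges. \emph{Strong} convergence, in norm or at least in total variation, says that eventually no test can tell a sampled action from an equilibrium action.

Our starting point is the algorithm of Anagnostides and Penna \cite{AP} for games with value zero and an interior equilibrium. They show that unconstrained OGDA computes the orthogonal projection of its initial state onto the null spaces of the game, and they alternate $T_s$ steps of it with one projection onto $\Delta$. The first fact survives in infinite dimensions, with convergence in norm. Their convergence argument for the alternation uses the compactness of $\Delta$, which is lost. Since only the projections can do harm, it is natural to ask:
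\begin{quote}
\emph{How rarely must OGDA project in order to converge strongly in a continuous game?}
\end{quote}
There is reason for hope. If the null spaces contain only the constants, a single idealized cycle, with $T_s=\infty$, lands exactly on the equilibrium.

\paragraph{Related Work}
The standard analyses of Extra-Gradient \cite{Kor} and of projected OGDA \cite{Pop,MT} rest on Fej\'er monotonicity: the squared distance to each solution, corrected by a memory term, does not increase. In Hilbert space this gives weak convergence \cite{BC}. That it need not give more is known for several individual methods. There are examples for averaged nonexpansive maps \cite{GL}, convex gradient flows \cite{Bai}, the proximal point method \cite{Gul}, alternating projections \cite{Hun,BMR} and Douglas--Rachford splitting \cite{BuC}. Recently, Bauschke and Tung \cite{BT} showed that the Ces\`aro means of alternating projections can fail as well. Each example is tailored to an iteration and relies on a specially built set, function or operator. This has motivated the search for positive results under natural constraints, such as non-negativity together with linear equations \cite{BB,BST}. We are not aware of an earlier example for OGDA in a bilinear game over mixed strategies, or of a result that covers a whole class of methods.

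Strong convergence can be enforced by changing the method, through anchoring \cite{Hal}, outer approximations \cite{BCws} or Dykstra's correction \cite{BD}. These modifications give up Fej\'er monotonicity. Our main result shows that they have to.

\paragraph{Our Contributions}
In Section~\ref{sec:rules} we isolate the class of \emph{Fej\'er rules}. It contains the usual Euclidean methods, as well as the algorithm of \cite{AP} with any prescribed sequence of inner loop lengths $T_s\geq4$. Our main result (Theorem~\ref{thm:main}) is that every Fej\'er rule fails to converge strongly in some game whose payoff function is analytic and whose unique equilibrium is uniform. At all times, the strategies and their averages are almost singular with respect to the equilibrium. The only constraint in the problem is that strategies be probability densities.

The same argument applies to matrix games. It shows that no Fej\'er rule inherits the projection property of unconstrained OGDA: its limit can be $2-\delta$ times as far from the initial state as the nearest equilibrium (Theorem~\ref{thm:finite}). The factor $2$ is optimal for the algorithm of \cite{AP} and for projected OGDA.

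In Section~\ref{sec:positive} we mark the limits of the phenomenon. In games of finite rank, every Fej\'er rule converges in total variation (Theorem~\ref{thm:rank}). For arbitrary rank, we modify the algorithm of \cite{AP} so that it converges in norm to the nearest equilibrium, with inner loops of constant length (Theorem~\ref{thm:repair}).

\paragraph{Sweeping}
As in the examples of \cite{GL,Hun}, we lead the iterates along a curve on a sphere, exploiting that a step of length $h$ costs only $h^2$. The iterates are pushed by a sequence of half-spaces, in the spirit of Moreau's sweeping process \cite{Mor}. Two observations make this work without any knowledge of the update rule. First, on probability densities, a linear equation with a tall and narrow spike behaves like a linear inequality. Second, a faint enough term in the payoff is invisible for as long as we wish, and yet it is eventually enforced in full. The latter is the discontinuity noted in \cite[Appendix B]{AP}, which we apply infinitely many times.

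\section{Preliminaries}

\paragraph{Games}
The action space $\Omega$ is either $[0,1]$ or a finite set, with the uniform probability measure. We let $\HH=L^2(\Omega)$, and we take as strategies the densities
\[
\Delta=\{x\in\HH: x\geq0,\ \ip{x}{\one}=1\}.
\]
A density is \emph{interior} if it is bounded away from zero. A game is a measurable kernel $A:\Omega^2\to[-1,1]$, identified with its integral operator, so that $\|A\|\leq1$. Player $x$ pays $\ip{x}{Ay}$ to player $y$. For finite $\Omega$ this is a matrix game, up to scaling.

\paragraph{Nash equilibria}
Let $\ZZ=\Delta\times\Delta$ and $J(x,y)=(Ay,-A^*x)$, and note that $J^*=-J$. A point $z\in\ZZ$ is an equilibrium if and only if $\ip{Jz}{w}\geq0$ for all $w\in\ZZ$. We call a game \emph{admissible} if $A^*e_1=Ae_2=0$ for some interior densities $e_1,e_2$. These are the games with value zero and an interior equilibrium. As in \cite{AP}, their set of equilibria is
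\begin{equation}\label{eq:NE}
\NE=\ZZ\cap\NN(J).
\end{equation}
Indeed, an optimal $y$ satisfies $Ay\geq0$ and $\ip{e_1}{Ay}=0$, whence $Ay=0$. The other player is symmetric, and the converse is clear.

\paragraph{Optimistic Gradient Descent/Ascent}
We fix a learning rate $0<\eta\leq1/4$. Unconstrained OGDA is the recursion
\[
z_{t+1}=z_t-2\eta Jz_t+\eta Jz_{t-1}.
\]
With the initialization $z_{-1}=0$ used in \cite{AP}, we have $z_T=Q_Tz_0$, where $Q_T$ is a real polynomial in $\eta J$. Given a \emph{schedule} $T_1,T_2,\dots$ of inner loop lengths, the algorithm of \cite{AP} reads
\begin{equation}\label{eq:AP}
z_t=\PP(Q_{T_t}z_{t-1}),
\end{equation}
where $\PP$ is the projection onto $\ZZ$ and $t$ counts cycles.

\paragraph{Notation}
Norms without a subscript are Hilbert space norms or operator norms, and $\NN(\cdot)$ is the null space. We write $[x]=(x,x)$ and $\TV(x,x')=\frac12\|x-x'\|_{L^1}\leq\frac12\|x-x'\|$. The time average of $z_t=(x_t,y_t)$ is $\bar z_t=(\bar x_t,\bar y_t)=\frac1{t+1}\sum_{\tau\leq t}z_\tau$.

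\section{Fej\'er Rules}\label{sec:rules}

\begin{definition}
Fix $\Omega$ and an initial state $z_0\in\ZZ$. A \emph{Fej\'er rule} assigns to every admissible game points $z_1,z_2,\dots\in\HH\times\HH$ and real numbers $c_0,c_1,\dots$ such that, with
\[
\Phi_t(w)=\|z_t-w\|^2+c_t,
\]
the following hold.
\begin{itemize}
\item[(F1)] For every $w\in\NE$, the sequence $\Phi_t(w)$ is non-increasing and $\Phi_t(w)\geq\frac12\|z_t-w\|^2$. In the game $A=0$ we have $c_0=0$.
\item[(F2)] The sequence $z_t$ converges weakly to an equilibrium.
\item[(F3)] For each fixed $t$, the pair $(z_t,c_t)$ is continuous in $A$ with respect to the operator norm.
\end{itemize}
\end{definition}

Classical Fej\'er monotonicity is the case $c_t=0$; the correction $c_t$ accommodates methods with memory. A rule need not be first-order, uncoupled or stationary, and no modulus of continuity is required in (F3).

To place \eqref{eq:AP} in this class, we need to know that a finite run of OGDA does not expand distances.

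\begin{lemma}\label{lem:Q}
For every $T\geq4$, the operator $Q_T$ fixes $\NN(J)$ pointwise, and
\[
\|Q_Tw\|^2\leq\|w\|^2-\tfrac13\eta^2\|Jw\|^2\qquad\text{for all }w.
\]
Moreover, as $T\to\infty$, $Q_Tw$ converges in norm to the orthogonal projection of $w$ onto $\NN(J)$.
\end{lemma}

\begin{proposition}\label{prop:rules}
From any initial state, each of the following is a Fej\'er rule:
\begin{itemize}
\item[(a)] the algorithm \eqref{eq:AP}, for any schedule with all $T_t\geq4$;
\item[(b)] projected OGDA, $z_{t+1}=\PP(z_t-2\eta Jz_t+\eta Jz_{t-1})$, with $z_{-1}=z_0$;
\item[(c)] the iteration $v_t=\PP(z_t-\eta J\tilde v_t)$, $z_{t+1}=\PP(z_t-\eta Jv_t)$, where $\tilde v_t=z_t$ (Extra-Gradient) or $\tilde v_t=v_{t-1}$ (OGDA with two projections), and $v_{-1}=z_0$;
\item[(d)] the proximal point method, $z_{t+1}=\PP(z_t-\eta Jz_{t+1})$, and Douglas--Rachford splitting, $z_{t+1}=z_t-\PP z_t+(I+\eta J)^{-1}(2\PP z_t-z_t)$.
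\end{itemize}
\end{proposition}

Both statements are proved in Appendix~\ref{app:proofs}. Parts (b)--(d) are the standard analyses. The only point to observe is that, thanks to \eqref{eq:NE}, the correction $c_t$ does not depend on the equilibrium.

\section{Sweeping the Dynamics}\label{sec:sweep}

In this section we show that every Fej\'er rule can be led along any curve of the following kind.

\begin{definition}
Let $e$ be an interior density. A continuous curve $p$ in $\Delta$, defined on $[0,1]$ or on $[0,\infty)$, is a \emph{track around $e$} with constants $c\in(0,1]$ and $M\geq1$ if the following hold.
\begin{itemize}
\item[(T1)] We have $p(\theta)\geq c$ for all $\theta$. Between consecutive integers, $p$ is a $C^2$ curve in $\HH$ with $\|p'\|,\|p''\|\leq M$, and each $p'(\theta)$ is a bounded function. At integers, $p'$ denotes the right derivative.
\item[(T2)] For $\theta\leq\theta'$ we have $\ip{p'(\theta)}{p(\theta')-e}\geq0$, with equality if $\theta'=\theta$ or $\theta'\geq\theta+M$.
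\end{itemize}
\end{definition}

Thus a track lies on a sphere centered at $e$, and it never falls behind one of its earlier normal hyperplanes.

\subsection{Equations that Act as Inequalities}

Divide each interval $[j,j+1]$ of the domain into $2^jn$ equal parts, where $n$ is a large integer. Let $0=\theta_0<\theta_1<\cdots$ be the division points, and let $K\leq\infty$ be the number of parts. We set
\[
p_k=p(\theta_k),\qquad h_k=\theta_{k+1}-\theta_k,\qquad H=\sum_kh_k^2\leq\frac2n,\qquad u_k=p'(\theta_k)-\ip{p'(\theta_k)}{e}\one .
\]
Every density $x$ satisfies $\ip{u_k}{x}=\ip{p'(\theta_k)}{x-e}$. In particular $\ip{u_k}{e}=0$, and (T2) gives
\[
\sigma_{ik}:=\ip{u_i}{p_k}\geq0\ \ (i\leq k),\qquad \sigma_{kk}=0,\qquad \sigma_i:=\sum_{k>i}\sigma_{ik}<\infty .
\]

We would like to impose the inequalities $\ip{u_k}{x}\geq0$ one after another. By \eqref{eq:NE}, however, an admissible game can only impose equations. We therefore introduce slack. A \emph{system of spikes} is a family of bounded, mutually orthogonal functions $\psi_i$, $1\leq i<K$, which are orthogonal to $\one$, to $e$ and to all $p_k$ and $u_k$, and which satisfy
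\begin{equation}\label{eq:spike}
\psi_i\geq-h_i,\qquad\|\psi_i\|\geq\max\{1,\sigma_i/h_i^2\}.
\end{equation}

\begin{lemma}\label{lem:slack}
Suppose that $H\leq c$, let $(\psi_i)$ be a system of spikes, and put $a_i=u_i-\psi_i$. There are densities $q_k$ and numbers $\gamma_k>0$ with the following properties.
\begin{itemize}
\item[(i)] We have $q_0=p_0$ and $\|q_k-p_k\|\leq H$. Moreover, $q_k-p_k$ is a finite linear combination of spikes $\psi_i$ with $\theta_i>\theta_k-M$.
\item[(ii)] Each $a_i$ is orthogonal to $e$ and to every $q_k$ with $k\geq i$.
\item[(iii)] We have $\|q_{k+1}-q_k\|^2\leq\gamma_k$ and $\sum_k\gamma_k\leq17M^2H$.
\item[(iv)] If $1\leq k<K$ and $x\in\Delta$ satisfies $\ip{a_k}{x}=0$ and $\|x-q_k\|\leq1$, then
\[
\|x-q_{k+1}\|^2\leq\|x-q_k\|^2+\gamma_k .
\]
\end{itemize}
\end{lemma}

\begin{proof}
Define
\[
q_k=p_k+\sum_{1\leq i<k}\sigma_{ik}\frac{\psi_i}{\|\psi_i\|^2},\qquad r_k=\|q_k-p_k\|.
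\]
By \eqref{eq:spike}, $\sum_kr_k\leq\sum_i\sigma_i/\|\psi_i\|\leq H$. The coefficients $\sigma_{ik}$ are non-negative, so
\[
q_k\geq c-\sum_i\frac{\sigma_ih_i}{\|\psi_i\|^2}\geq c-H\geq0 .
\]
As the spikes have mean zero, $q_k$ is a density. Together with (T2), this proves (i). For $i\leq k$, the orthogonality relations give $\ip{u_i}{q_k}=\sigma_{ik}=\ip{\psi_i}{q_k}$. Both $u_i$ and $\psi_i$ are orthogonal to $e$, so (ii) follows.

By Taylor's formula, $q_{k+1}-q_k=h_kp'(\theta_k)+\xi_k$ with $\|\xi_k\|\leq Mh_k^2+r_k+r_{k+1}$. We set
\[
\gamma_k=\|q_{k+1}-q_k\|^2+2h_k^2+2\|\xi_k\|.
\]
Since $\|q_{k+1}-q_k\|\leq Mh_k+r_k+r_{k+1}$ and $H\leq1$, we obtain $\sum_k\gamma_k\leq(3M^2+2M+12)H$. This proves (iii).

Finally, let $x$ be as in (iv). The function $x-q_k$ has mean zero, and $\ip{u_k}{q_k}=0$. Hence
\[
\ip{x-q_k}{p'(\theta_k)}=\ip{x}{u_k}=\ip{x}{\psi_k}\geq-h_k,
\]
where the last step uses that $x$ is a probability density. Therefore
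\[
\|x-q_{k+1}\|^2-\|x-q_k\|^2=\|q_{k+1}-q_k\|^2-2\ip{x-q_k}{h_kp'(\theta_k)+\xi_k}\leq\gamma_k. \qedhere
\]
\end{proof}

\subsection{Separating the Time Scales}

Next we place all the equations in a single game, with weights so different that the rule meets them one at a time. We keep the notation of Lemma~\ref{lem:slack}. Let $V_1\subseteq V_2\subseteq\cdots$ be finite-dimensional spaces of bounded functions, ending with $V_K$ if $K<\infty$, such that
\begin{equation}\label{eq:V}
a_k\in V_k\ \ (k<K),\qquad V_k\perp e,\qquad V_k\perp q_k .
\end{equation}
By (ii), one such choice is $V_k=\operatorname{span}\{a_i:i\leq k\}$. Let $\Pi_k$ be the orthogonal projection onto $V_k$, which has a bounded kernel.

\begin{lemma}\label{lem:sweep}
Consider a Fej\'er rule started from $[p(0)]$. Let $\kappa\in(0,1]$ satisfy $6\sum_k\gamma_k\leq\kappa^2$, and let $\Lambda\geq1$ and $\bar\varepsilon_k>0$ be arbitrary. There are weights $\varepsilon_k\in(0,\bar\varepsilon_k]$ and times $0=t_0<t_1<\cdots$, with $t_k\geq\Lambda t_{k-1}$, such that the game $A=\sum_k\varepsilon_k\Pi_k$ is admissible and its iterates satisfy
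\begin{equation}\label{eq:track}
\|z_t-[q_k]\|<\kappa\qquad\text{for }t_{k-1}\leq t\leq t_k
\end{equation}
for all $k\geq1$. If $K<\infty$, we take $t_K=\infty$.
\end{lemma}

\begin{proof}
Decreasing $\bar\varepsilon_k$, we may assume that the kernel of $\bar\varepsilon_k\Pi_k$ is bounded by $2^{-k}$. Then $A$ and its partial sums $A_k=\sum_{i\leq k}\varepsilon_i\Pi_i$ are admissible, because they are self-adjoint and annihilate $e$. By \eqref{eq:NE}, the equilibria of $A_k$ are the pairs of densities orthogonal to $V_k$.

We choose $\varepsilon_k$, $t_k$ and a radius $\varrho_k>0$ inductively. The requirement at stage $k<K$ is that every admissible game within distance $\varrho_k$ of $A_k$ satisfies
\begin{equation}\label{eq:inv}
\Phi_{t_k}([q_{k+1}])<3\sum_{i\leq k}\gamma_i,
\end{equation}
and also \eqref{eq:track} for this value of $k$ if $k\geq1$. In the game $A_0=0$ we have $\Phi_0([q_1])=2\|q_0-q_1\|^2<3\gamma_0$. So (F3) provides $\varrho_0$.

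Suppose that the stages before $k$ are complete, and set
\[
\varepsilon_k=\min\Big\{\bar\varepsilon_k,\ 2^{-k}\min_{i<k}\varrho_i\Big\}.
\]
Run the rule in the game $A_k$. This game lies within $\varrho_{k-1}$ of $A_{k-1}$, and $[q_k]$ is one of its equilibria. By (F1), for every $t\geq t_{k-1}$,
\begin{equation}\label{eq:stage}
\tfrac12\|z_t-[q_k]\|^2\leq\Phi_t([q_k])\leq\Phi_{t_{k-1}}([q_k])<3\sum_{i<k}\gamma_i\leq\tfrac12\kappa^2 .
\end{equation}
If $k=K$, the construction stops here.

Otherwise, let $(x,y)$ be the weak limit given by (F2). Both $x$ and $y$ are densities orthogonal to $a_k$, and by \eqref{eq:stage} they lie within distance $1$ of $q_k$. The difference $\Phi_t([q_{k+1}])-\Phi_t([q_k])$ is a continuous \emph{affine} function of $z_t$, since the terms $\|z_t\|^2$ and $c_t$ cancel. It therefore passes to the weak limit, and Lemma~\ref{lem:slack}(iv) gives
\[
\lim_{t\to\infty}\big(\Phi_t([q_{k+1}])-\Phi_t([q_k])\big)\leq2\gamma_k<3\gamma_k .
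\]
Combining this with \eqref{eq:stage}, we can choose $t_k>\Lambda t_{k-1}$ for which \eqref{eq:inv} holds in the game $A_k$. Now \eqref{eq:inv} and \eqref{eq:track} are finitely many strict inequalities. By (F3), they persist in a closed ball of some radius $\varrho_k$ around $A_k$. This completes the stage.

Finally, $\|A-A_k\|\leq\sum_{j>k}2^{-j}\varrho_k\leq\varrho_k$ for all $k<K$. Hence $A$ satisfies \eqref{eq:track} for every $k$.
\end{proof}

\section{Failure of Strong Convergence}\label{sec:main}

\subsection{Continuous Games}

Let $\Omega=[0,1]$. Our track is a Riesz product whose factors slide towards higher frequencies. Let $(\alpha(\tau),\beta(\tau))$, $\tau\in[0,1]$, be a smooth parametrization of the arc
\begin{equation}\label{eq:arc}
(2+\alpha^2)(2+\beta^2)=\tfrac92,\qquad\alpha,\beta\geq0,
\end{equation}
along which $\alpha$ decreases from $1/2$ to $0$ and $\beta$ increases from $0$ to $1/2$. Write $\varphi_j(s)=\cos(2\pi4^js)$ and fix an integer $L\geq1$. For an integer $j\geq0$ and $\tau\in[0,1]$, define
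\[
R(j+\tau)=\big(1+\alpha(\tau)\varphi_j\big)\Bigg(\prod_{i=j+1}^{j+L-1}\Big(1+\frac{\varphi_i}2\Big)\Bigg)\big(1+\beta(\tau)\varphi_{j+L}\big).
\]

\begin{lemma}\label{lem:riesz}
The curve $R$ is a track around $\one$, with $R\geq2^{-L-1}$. For every $\theta$ we have $\TV(R(\theta),\one)\geq1/12$, and if $L\geq2$ then also $\TV(R(\theta),\one)\geq1-96/(L-1)$.
\end{lemma}

The proof is a direct computation, given in Appendix~\ref{app:proofs}. We can now state the main result.

\begin{theorem}\label{thm:main}
For every $\delta\in(0,1)$ there is a density $x_0$, given by a positive trigonometric polynomial, with the following property. For every Fej\'er rule started from $[x_0]$, there is an admissible game on $[0,1]$ such that:
\begin{itemize}
\item[(a)] the payoff function extends to an entire function on $\mathbb{C}^2$;
\item[(b)] for each player, $e=\one$ is the only optimal strategy, even among all Borel probability measures;
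\item[(c)] for all $t\geq0$, each of $x_t,y_t,\bar x_t,\bar y_t$ is at total variation distance at least $1-\delta$ from $e$.
\end{itemize}
For rules started from the uniform strategies $[\one]$, the same holds with $e(s)=1-\frac14\cos(2\pi s)$, and with $1/25$ in place of $1-\delta$.
\end{theorem}

\begin{proof}
For the first statement, choose $L\geq2$ with $96/(L-1)\leq\delta/2$, and let $p=R$ and $x_0=R(0)$. For the second, let $L=1$ and $p=e+\frac12(R-\one)$; then $p(0)=\one$ and $p\geq3/8$. By Lemma~\ref{lem:riesz}, in both cases $p$ is a track around $e$. Moreover, $\TV(p(\theta),e)$ is at least $1-\delta/2$ in the first case and at least $1/24$ in the second. Fix a small $\kappa\in(0,1]$, and take the grid so fine that $H\leq c$ and $102M^2H\leq\kappa^2$.

\emph{The spikes.} Let $F_N(s)=\sum_{|l|<N}(1-|l|/N)\cos(2\pi ls)$ be the Fej\'er kernel. It is non-negative with mean $1$, and $\|F_N-\one\|\to\infty$. Put
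\[
\psi_i(s)=h_i\big(F_{N_i}(m_is)-1\big).
\]
Here $N_i$ is large enough for \eqref{eq:spike}, and $m_i$ is a prime exceeding $4^{L+1}$ and all frequencies of the earlier spikes. The spikes have disjoint spectra, consisting of non-zero multiples of the $m_i$. Every non-zero frequency of $e$, $p_k$ or $u_k$ has the form $4^jd$ with $0<|d|<4^{L+1}$, so it is divisible by no $m_i$. Thus $(\psi_i)$ is a system of spikes, and Lemma~\ref{lem:slack} applies.

\emph{The game.} By Lemma~\ref{lem:slack}(i), $q_k-e$ is a non-zero trigonometric polynomial of mean zero, and its lowest frequency tends to infinity with $k$. Let $\nu_k$ be the least positive frequency that occurs in any $q_{k'}-e$ with $k'\geq k$. Then $\nu_k$ is non-decreasing and unbounded. Let $U_k$ consist of the trigonometric polynomials of degree less than $\nu_k$ that are orthogonal to $e$. These are also orthogonal to $q_k-e$, and hence to $q_k$. So the spaces
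\[
V_k=U_k+\operatorname{span}\{a_1,\dots,a_k\}
\]
are nested and satisfy \eqref{eq:V}. The kernel of $\Pi_k$ is a trigonometric polynomial. Choose $\bar\varepsilon_k$ so that $\bar\varepsilon_k|\Pi_k(s,s')|\leq2^{-k}$ for all complex $s,s'$ of modulus at most $k$. Let $B=1+\sup_{k,k'}\|[q_k]-[q_{k'}]\|$, which is finite, and let $A$ be the game given by Lemma~\ref{lem:sweep} with $\Lambda=B/\kappa$. Its series converges locally uniformly on $\mathbb{C}^2$, which proves (a).

\emph{Uniqueness.} Let $\mu$ be an optimal Borel probability measure for either player. The continuous function $A\mu$ has a constant sign and is orthogonal to $e>0$, so it vanishes. Integrating against $\mu$ gives $\sum_k\varepsilon_k\|\Pi_k\mu\|^2=0$, so $\mu$ annihilates every $U_k$. For any trigonometric polynomial $f$, the function $f-\ip fe\one$ lies in some $U_k$. Hence $\int f\,d\mu=\ip fe$, and $\mu$ has density $e$. This proves (b).

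\emph{The iterates.} Let $t_{k-1}\leq t\leq t_k$. By \eqref{eq:track}, $\|z_t-[q_k]\|<\kappa$. Since $\|[q_k]-[q_{k-1}]\|\leq\kappa$, every $z_\tau$ with $t_{k-2}\leq\tau\leq t$ lies within $2\kappa$ of $[q_k]$, where we set $t_{-1}=0$. The earlier iterates lie within $B$ of $[q_k]$, and their total weight in $\bar z_t$ is at most $1/\Lambda$. Thus $\|\bar z_t-[q_k]\|\leq3\kappa$. As $\|q_k-p_k\|\leq H\leq\kappa$, each of $x_t,y_t,\bar x_t,\bar y_t$ lies within $4\kappa$ of $p_k$. Taking $\kappa$ small enough proves (c).
\end{proof}

\paragraph{Remark}
By (F2), the iterates converge weakly to $[e]$. Hence (c) implies that no subsequence of the iterates, or of their averages, converges in total variation. On the other hand, in the game with $e=\one$, the null space of $A$ consists of the constants. By Lemma~\ref{lem:Q}, OGDA with \emph{no} projections converges in norm to the equilibrium from the very same initial state, so the idealized algorithm with $T_s=\infty$ needs a single cycle. Yet every schedule, however fast it grows, is defeated by such a game.

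\subsection{Finite Games}

In a matrix game, weak and strong convergence coincide. What remains of the phenomenon is a loss of control over the limit. Let $d(z_0,\NE)$ denote the distance from $z_0$ to the set of equilibria.

\begin{theorem}\label{thm:finite}
For every $\delta>0$ there are a finite action space and an initial state $z_0$ such that every Fej\'er rule started from $z_0$ has, in some admissible game, a limit $z_\infty\neq z_0$ with
\[
\|z_\infty-z_0\|\geq(2-\delta)\,d(z_0,\NE).
\]
\end{theorem}

\begin{proof}
Let $\Omega$ consist of five groups of $nm$ points each. Let $f$ equal $1$ on the first group and $-1$ on the second, let $g$ equal $1$ on the third and $-1$ on the fourth, and let both vanish elsewhere. Consider the half circle
\[
p(\theta)=\one+\tfrac12\big(\cos(\pi\theta)f+\sin(\pi\theta)g\big),\qquad\theta\in[0,1].
\]
We have $\ip{p'(\theta)}{p(\theta')-\one}=\frac\pi{10}\sin(\pi(\theta'-\theta))$. So $p$ is a track around $\one$, with constants independent of $n$ and $m$. Use the grid with $K=n$ parts.

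Split the fifth group into blocks $B_1,\dots,B_n$ of size $m$, and pick a point $b_i\in B_i$. The functions $\psi_i=\frac1n(m\one_{\{b_i\}}-\one_{B_i})$ have the required orthogonality, and they satisfy $\psi_i\geq-1/n$ and $\|\psi_i\|^2=(m-1)/(5n^3)$. The numbers $\sigma_i$ do not depend on $m$. So for large $m$ we have a system of spikes.

Given $\kappa$, take $n$ large and then $m$ large. Lemmas~\ref{lem:slack} and~\ref{lem:sweep} yield a game in which the rule started from $z_0=[p(0)]$ ends within $2\kappa$ of $[p(1)]$. The point $[\one]$ is an equilibrium, at distance $1/\sqrt5$ from $z_0$, whereas $\|[p(1)]-z_0\|=2/\sqrt5$. The claim follows for small $\kappa$.
\end{proof}

The constant $2$ cannot be improved for any rule in Proposition~\ref{prop:rules}. In a finite game these rules have $c_0=0$ and $c_t\to0$. So (F1) gives $\|z_\infty-w\|\leq\|z_0-w\|$ for the nearest equilibrium $w$, and hence $\|z_\infty-z_0\|\leq2\,d(z_0,\NE)$.

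\section{Recovering Strong Convergence}\label{sec:positive}

\subsection{Games of Finite Rank}

The bounds $\bar\varepsilon_k$ in Lemma~\ref{lem:sweep} are arbitrary, so the singular values in Theorem~\ref{thm:main} can decay as fast as we like. However, infinitely many of them must be non-zero. The next proof adapts the classical argument for Fej\'er sequences with respect to a set with non-empty interior \cite[Chapter 5]{BC}.

\begin{theorem}\label{thm:rank}
In an admissible game of finite rank, every Fej\'er rule converges in total variation to an equilibrium.
\end{theorem}

\begin{proof}
We view pairs in $\HH\times\HH$ as functions on two disjoint copies of $\Omega$. Let $W$ be spanned by $(\one,0)$, $(0,\one)$ and the range of $J$, and let $\Pi$ be the orthogonal projection onto $W$. Since $W$ is a finite-dimensional space of bounded functions, there is a constant $C$ with $\|(I-\Pi)g\|_{L^\infty}\leq C\|g\|_{L^\infty}$ for all $g$.

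Let $w$ be an equilibrium with $w\geq c>0$. Put $d_t=z_{t+1}-z_t$ and $D_t=\Phi_t(w)-\Phi_{t+1}(w)$. If $h\perp W$ and $|h|\leq c$, then $w-h$ is an equilibrium by \eqref{eq:NE}. Hence
\[
0\leq\Phi_t(w-h)-\Phi_{t+1}(w-h)=D_t-2\ip{d_t}{h}.
\]
Take $h=\frac cC(I-\Pi)g$, where $g$ is the sign of $(I-\Pi)d_t$. This gives $\|(I-\Pi)d_t\|_{L^1}\leq CD_t/(2c)$. Since $\sum_tD_t\leq\Phi_0(w)$, the sequence $(I-\Pi)z_t$ converges in $L^1$. The finite-dimensional part $\Pi z_t$ converges by (F2). So $z_t$ converges in $L^1$, necessarily to its weak limit.
\end{proof}

\subsection{A Non-Monotone Algorithm}

We make two changes to \eqref{eq:AP}. First, we keep what the projection removes, as in Dykstra's method \cite{BD}. Second, we follow each run of OGDA by a run with the \emph{negative} learning rate $-\eta$, whose convergence was pointed out in \cite{AP}. Since $J^*=-J$, the second run applies $Q_T^*$. For a fixed $T\geq4$ and $w_0=z_0$, the algorithm is
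\begin{equation}\label{eq:repair}
w_{t+1}=w_t-z_t+Q_T^*Q_Tz_t,\qquad z_{t+1}=\PP(w_{t+1}).
\end{equation}
The purpose of the second run is to make the linear phase self-adjoint. This turns \eqref{eq:repair} into gradient descent on a dual problem, as for the linearized Bregman method \cite{Yin}.

\begin{theorem}\label{thm:repair}
In every admissible game, the iterates $z_t$ of \eqref{eq:repair} converge in norm to the equilibrium $z^*$ nearest to $z_0$.
\end{theorem}

\begin{proof}
By Lemma~\ref{lem:Q}, the operator $S=(I-Q_T^*Q_T)^{1/2}$ is well defined, with $\|S\|\leq1$ and $\NN(S)=\NN(J)$. Let
\[
D(w)=\max_{z\in\ZZ}\Big(\ip{w}{z-z^*}-\tfrac12\|z\|^2+\tfrac12\|z^*\|^2\Big),\qquad f(\lambda)=D(z_0+S\lambda).
\]
The maximum is attained at $\PP(w)$. The maximized function is strongly concave and vanishes at $z^*$, so
\begin{equation}\label{eq:D}
D(w)\geq\tfrac12\|\PP(w)-z^*\|^2 .
\end{equation}
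The function $f$ is convex, and its gradient $S\PP(z_0+S\lambda)$ is $1$-Lipschitz. Let $\lambda_0=0$ and $\lambda_{t+1}=\lambda_t-\nabla f(\lambda_t)$. Then $w_t=z_0+S\lambda_t$. The standard estimate for gradient descent gives $f(\lambda_t)\leq f(\lambda)+\|\lambda\|^2/(2t)$ for every $\lambda$. In view of \eqref{eq:D}, it remains to prove that $\inf f\leq0$.

Let $\zeta_n$ minimize $\frac12\|z-z_0\|^2+\frac n2\|Sz\|^2$ over $\ZZ$, and put $\lambda^n=-nS\zeta_n$. The optimality condition reads $\zeta_n=\PP(z_0+S\lambda^n)$. Therefore
\[
f(\lambda^n)=\tfrac12\|z^*-z_0\|^2-\tfrac12\|\zeta_n-z_0\|^2-n\|S\zeta_n\|^2 .
\]
Comparing $\zeta_n$ with $z^*$ shows that $\zeta_n$ is bounded and $S\zeta_n\to0$. So all weak cluster points of $\zeta_n$ are equilibria, and $\liminf_n\|\zeta_n-z_0\|\geq\|z^*-z_0\|$. Hence $\limsup_nf(\lambda^n)\leq0$.
\end{proof}

\section{Concluding Remarks}

A learning rule cannot combine continuity in the payoffs, Fej\'er monotonicity and strong convergence. Any two of these can be had. The usual methods give up the third, the algorithm \eqref{eq:repair} gives up the second, and jumping directly to the nearest equilibrium gives up the first.

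Our hard game depends on the rule, and our argument is Euclidean. It does not cover Optimistic Multiplicative Weights, whose potential is a relative entropy, and we do not know whether that method always converges in total variation. It also leaves open whether a Fej\'er monotone first-order method can converge strongly by reacting discontinuously to the gradients that it observes.

\appendix

\section{Omitted Proofs}\label{app:proofs}

\subsection{Proof of Lemma~\ref{lem:Q}}

We have $Q_T=\chi_T(-\eta J)$, where $\chi_{-1}=0$, $\chi_0=1$ and
\[
\chi_{t+1}(\zeta)=(1+2\zeta)\chi_t(\zeta)-\zeta\chi_{t-1}(\zeta).
\]
Since $\chi_T(0)=1$, the operator $Q_T$ fixes $\NN(J)$.

The operator $-\eta J$ is skew-adjoint, so its spectrum consists of points $\mathrm{i}h$ with $h$ real and $|h|\leq1/4$. Write $h=\sin\phi\cos\phi$ with $|\phi|\leq\pi/12$. The characteristic roots of the recursion are $r_+=\mathrm{e}^{\mathrm{i}\phi}\cos\phi$ and $r_-=\mathrm{i}\,\mathrm{e}^{-\mathrm{i}\phi}\sin\phi$. This gives the closed form of \cite{AP},
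\[
\chi_T(\mathrm{i}h)=\frac{r_+^{T+1}-r_-^{T+1}}{\cos2\phi}.
\]
Let $s=|\sin\phi|$, so that $|h|\leq s<0.26$. For $T\geq4$,
\[
|\chi_T(\mathrm{i}h)|\leq\frac{(1-s^2)^{5/2}+s^5}{1-2s^2}
\leq1-\frac{s^2\big(\frac12-\frac{15}8s^2-s^3\big)}{1-2s^2}\leq1-\frac{h^2}3 .
\]
Hence $|\chi_T(\mathrm{i}h)|^2\leq1-h^2/3$, and the spectral theorem gives the inequality. Finally, $\chi_T(\mathrm{i}h)\to0$ for $h\neq0$, so the last claim follows by dominated convergence. \qed

\medskip
The restriction $T\geq4$ is needed, since $|\chi_3(\mathrm{i}h)|^2=1+64h^6$.

\subsection{Proof of Proposition~\ref{prop:rules}}

Each iterate is obtained from finitely many operations that are continuous in $A$. For the proximal point method, the operation is taking the fixed point of a $1/4$-contraction. The corrections $c_t$ below are also continuous, so (F3) holds.

Once (F1) is known, the iterates are bounded, and for (F2) it suffices to show that all weak cluster points are equilibria. Indeed, if $w$ and $w'$ are two of them, then $\Phi_t(w)-\Phi_t(w')$ converges. Hence so does $\ip{z_t}{w-w'}$, which forces $w=w'$.

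Below, $w$ is an equilibrium. Thus $Jw=0$ and $\ip{Jv}{w}=0$ for all $v$. We use the fact that $z^+=\PP(z-g)$ satisfies, for all $v\in\ZZ$,
\begin{equation}\label{eq:proj}
\|z^+-v\|^2\leq\|z-v\|^2-\|z^+-z\|^2-2\ip{g}{z^+-v}.
\end{equation}

\paragraph{(a)} Take $c_t=0$. Since $\PP$ is nonexpansive, Lemma~\ref{lem:Q} gives
\[
\|z_{t+1}-w\|^2\leq\|z_t-w\|^2-\tfrac13\eta^2\|Jz_t\|^2 .
\]
So (F1) holds and $Jz_t\to0$. By \eqref{eq:NE}, all weak cluster points are equilibria.

\paragraph{(b)} Let $d_t=z_t-z_{t-1}$ and $\omega_t=\eta\ip{Jz_{t-1}}{z_t}$, and take $c_t=2\omega_t+\frac14\|d_t\|^2$. Then $c_0=0$. Since $\omega_t=-\eta\ip{Jd_t}{z_t-w}$, we have $\Phi_t(w)\geq\frac34\|z_t-w\|^2$. For $g_t=\eta J(2z_t-z_{t-1})$, skew-adjointness gives
\[
\ip{g_t}{z_{t+1}-w}=\omega_{t+1}-\omega_t+\eta\ip{Jd_t}{d_{t+1}}.
\]
Now \eqref{eq:proj} yields $\Phi_{t+1}(w)\leq\Phi_t(w)-\frac12\|d_{t+1}\|^2$. So (F1) holds, $d_t\to0$, and $g_t-\eta Jz_{t+1}\to0$. Applying \eqref{eq:proj} with an arbitrary $v\in\ZZ$, we get $\liminf_t\ip{Jz_t}{v}\geq0$. Hence all weak cluster points are equilibria.

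\paragraph{(c)} Take $c_t=\frac14\|z_t-v_{t-1}\|^2$. Apply \eqref{eq:proj} to $z_{t+1}$ with the test point $w$, and to $v_t$ with the test point $z_{t+1}$. Adding the results gives
\[
\|z_{t+1}-w\|^2\leq\|z_t-w\|^2-\|v_t-z_t\|^2-\|z_{t+1}-v_t\|^2+2\eta\ip{J(\tilde v_t-v_t)}{z_{t+1}-v_t}.
\]
For both choices of $\tilde v_t$, we have $\|\tilde v_t-v_t\|\leq\|v_t-z_t\|+\|z_t-v_{t-1}\|$. Therefore
\[
\Phi_{t+1}(w)\leq\Phi_t(w)-\tfrac34\|v_t-z_t\|^2-\tfrac14\|z_{t+1}-v_t\|^2 .
\]
So (F1) holds, and both $v_t-z_t$ and $z_{t+1}-v_t$ tend to zero. We conclude as in (b).

\paragraph{(d)} Both methods iterate a firmly nonexpansive map. Such iterations are Fej\'er monotone with respect to the fixed points of the map, and converge weakly to one of them whenever one exists \cite{BC}. For the proximal point method, the fixed points are the equilibria. For Douglas--Rachford splitting, $z$ is fixed if and only if $z=\PP z-\eta J\PP z$. In that case $\PP z$ is an equilibrium, so $J\PP z=0$ and $z=\PP z$. Conversely, every equilibrium is fixed. Thus (F1) and (F2) hold with $c_t=0$. \qed

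\subsection{Proof of Lemma~\ref{lem:riesz}}

An integer has at most one representation $\sum_i\epsilon_i4^i$ with $\epsilon_i\in\{-1,0,1\}$. By Parseval's identity, finitely supported sequences $(b_i)$ and $(\tilde b_i)$ therefore satisfy
\begin{equation}\label{eq:riesz}
\Big\langle\prod_i(1+b_i\varphi_i),\ \prod_i(1+\tilde b_i\varphi_i)\Big\rangle=\prod_i\Big(1+\frac{b_i\tilde b_i}2\Big).
\end{equation}
In particular, $R(\theta)$ has mean $1$ and $R'(\theta)$ has mean $0$. The two definitions of $R$ at each positive integer agree. The product has $L+1$ factors, each between $1/2$ and $3/2$, and the derivatives of $\alpha$ and $\beta$ are bounded. This gives (T1).

For (T2), let $\theta=j+\tau\leq\theta'$ with $\tau\in[0,1)$, and write $R(\theta')=\prod_i(1+b_i\varphi_i)$. Differentiating \eqref{eq:riesz},
\[
\ip{R'(\theta)}{R(\theta')-\one}=\ip{R(\theta)}{R(\theta')}\left(\alpha'\,\frac{b_j}{2+\alpha b_j}+\beta'\,\frac{b_{j+L}}{2+\beta b_{j+L}}\right),
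\]
where $\alpha$, $\beta$ and their derivatives are evaluated at $\tau$. The first factor is positive, and $\alpha'\leq0\leq\beta'$. We check the sign of the bracket.
\begin{itemize}
\item If $\theta'=\theta$, it vanishes, as we see by differentiating the logarithm of \eqref{eq:arc}.
\item If $\theta\leq\theta'\leq j+1$, then $b_j\leq\alpha$ and $b_{j+L}\geq\beta$. Each fraction is increasing in its coefficient $b$, so the bracket is at least its value for $\theta'=\theta$.
\item If $\theta'\geq j+1$, then $b_j=0$, so the bracket is non-negative. If $\theta'\geq j+L+1$, then also $b_{j+L}=0$, and it vanishes.
\end{itemize}
Thus (T2) holds for any $M\geq L+1$.

By \eqref{eq:arc}, $\max\{\alpha,\beta\}>1/3$. The inner products of $R(\theta)-\one$ with $\varphi_j$ and $\varphi_{j+L}$ are $\alpha/2$ and $\beta/2$. Hence $\|R(\theta)-\one\|_{L^1}\geq1/6$, which is the first bound.

For the second bound, let $\ell=L-1$ and $G=\sum_{i=j+1}^{j+\ell}\varphi_i$. By \eqref{eq:riesz}, the summands are uncorrelated under both densities $\one$ and $R(\theta)$. Under $\one$, the sum $G$ has mean $0$ and variance $\ell/2$. Under $R(\theta)$, it has mean $\ell/4$ and variance at most $\ell$. By Chebyshev's inequality, the event $\{G\geq\ell/8\}$ has probability at most $32/\ell$ under $\one$ and at least $1-64/\ell$ under $R(\theta)$. So $\TV(R(\theta),\one)\geq1-96/\ell$. \qed

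\end{document}
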